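# The Price of the Horizon in Predictive Hypothesis Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive hypothesis identification (PHI) selects the hypothesis whose forecast of the next $m$ observations is closest to the Bayesian one. We determine what the horizon $m$ can cost, for the Hellinger distance and point hypotheses in finite i.i.d. models. If the truth has prior weight $1/W$, the total expected squared Hellinger error is known to be $O(\ln W)$ for Bayes and $O(W)$ for MAP/MDL. For $W\ge3$ we prove that the worst case for PHI is, up to absolute constants,
$$\frac{m\ln W}{\ln(m+1)}\quad\text{if }m\le W,\qquad\qquad W(1+\ln^*m-\ln^*W)\quad\text{if }m\ge W,$$
where $\ln^*$ is the iterated logarithm. So PHI has no error bound that is uniform in $m$, although its limit MAP has a finite one. For the horizon $m=4n$, at which PHI has been related to MDL, we construct a countable i.i.d. model in which MDL has finite and PHI infinite total error. For independent but not identically distributed data, the worst case is exactly $(1+\sqrt m)^2\ln W$.

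**Contents.** 1 Introduction · 2 Preliminaries · 3 Worst-Case Error of PHI · 4 Upper Bounds · 5 Lower Bound for Short Horizons · 6 Lower Bound for Long Horizons · 7 Variations of PHI · 8 Discussion

## 1 Introduction

Suppose that after $n$ observations we must replace the posterior by a single hypothesis. Hutter's PHI principle [Hut08] takes the one that best reproduces the Bayesian predictive distribution of the next $m$ observations. For smooth parametric models, [Hut08] relates PHI to moment fitting when $m\ll n$, tentatively to MDL when $m=4n$, and to an invariant form of MAP when $m\to\infty$. It suggests using such limits to transfer frequentist properties to PHI. We ask how far these connections can be improved to non-asymptotic guarantees.

**The benchmark.** Discrete models allow a precise answer, because the guarantees to compare with are known. Let the truth have prior weight $1/W$, and sum the expected squared Hellinger errors over all sample sizes. For Bayes the sum is at most $\ln W$ [Sol78, Hut05]. For MAP, which here is two-part MDL, it is at most $21W$ [PH05], and the order $W$ is attained [PH06]. In a finite i.i.d. model, PHI is a projection of the Bayes prediction for $m=1$ and becomes MAP for $m\to\infty$. One would therefore expect its worst case to rise from $\ln W$ to $W$ and stay there. It reaches order $W$ at $m\approx W$, but then continues to grow without bound.

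**The main idea.** To mislead MAP, a false hypothesis needs posterior odds of at least one against the truth. The prior supplies total odds $W-1$, and MAP can in effect spend each unit only once. PHI can also be misled by a cluster of hypotheses whose mixture imitates a single distribution throughout the horizon. On the rare histories where the cluster survives, its odds become exponentially large. It can then break into smaller clusters that mislead PHI again.

Each reuse of the same prior weight requires an exponentially larger value of horizon times squared distance from the truth. This allows about $\ln^*m-\ln^*W$ rounds. An almost-orthogonality argument shows that no model does worse.

**Related work.** The closest results are the MDL bounds of Poland and Hutter [PH04, PH05, PH06]. Later work includes high-probability bounds for Bayes [LHS13] and approximate minimization of the MDL objective [LMTY26]. The multi-step bound for Bayes [Hut05] and the triangle inequality give $O(m\ln W)$ for PHI. We know of no better earlier upper bound, and of no earlier lower bound that depends on the horizon.

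Several ingredients are borrowed:

- Square roots of likelihood ratios are a standard tool [BC91, Wal04].
- Lemma 5 follows the pattern of the Bessel inequalities for almost orthogonal vectors used in the large sieve [Bom71].
- Hypotheses that fail one after another appear in [PH04].
- Spiky distributions whose mixture imitates the truth appear in [BSW99].
- The limited independence of random polynomials is from [Jof74].

**Contents.** Section 2 fixes notation and Section 3 states the main theorems. Section 4 proves the upper bounds. Sections 5 and 6 construct models that attain them. Section 7 treats non-identically distributed data, composite hypotheses, and the second loss function of [Hut08].

## 2 Preliminaries

**Setup.** A *model* is a countable set $\Omega$ of distributions on an alphabet $\mathcal X$, with a strictly positive prior $p$. It is *finite* if $\Omega$ and $\mathcal X$ are finite. The alphabet is countable, except in Theorem 3(ii), where sums over $\mathcal X$ become integrals of densities.

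Until Section 7, the data $D_n=x_{1:n}$ are i.i.d. from some $\mu\in\Omega$ of prior weight $w=1/W$. Probabilities $\mathrm P$ and expectations $\mathbf E$ refer to $\mu$. We write $\theta^m$ for the $m$-fold product of $\theta$.

**Distance.** The affinity of two finite measures is $\rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. For probability measures, the Hellinger metric $h$ is given by $h^2=2-2\rho$. We have $\rho(\theta^m,\nu^m)=\rho(\theta,\nu)^m$ and
$$\begin{gathered}\rho(P,Q)\le\rho(P,Q+Q')\le\rho(P,Q)+\rho(P,Q'),\\ \rho(P,Q)\le\sqrt{P(B)Q(B)}\quad\text{if $Q$ is concentrated on }B.\end{gathered}\tag{1}$$

**Bayes.** Let $\xi(x_{1:n})=\sum_\theta p(\theta)\theta(x_{1:n})$, and let $\xi_n^m$ be the law of $x_{n+1:n+m}$ under $\xi$ given $D_n$. The *odds* of $\theta$ and their total are
$$O_n(\theta)=\frac{p(\theta)\theta(D_n)}{w\,\mu(D_n)},\qquad R_n=\sum_\theta O_n(\theta)=\frac{\xi(D_n)}{w\,\mu(D_n)}.$$
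Thus $R_n\ge1$ is a supermartingale with $R_0=W$.

**PHI.** Fix integer horizons $1\le m_0\le m_1\le\cdots$. For point hypotheses and the Hellinger distance, PHI selects
$$\nu_n\in\arg\min_{\nu\in\Omega}h^2(\nu^{m_n},\xi_n^{m_n}).$$
The quantity being minimized is called $\mathrm{Loss}_h^m$ in [Hut08]. Equivalently, $\nu_n$ maximizes the *score*
$$A_n(\nu)=\rho(\nu^{m_n},Q_n),\qquad Q_n=\sum_\theta O_n(\theta)\,\theta^{m_n}.$$

**MAP.** In a finite model and for fixed $D_n$, (1) shows that $A_n(\nu)\to\sqrt{O_n(\nu)}$ as $m_n\to\infty$. Hence PHI selects a MAP hypothesis for all sufficiently long horizons.

**Iterated logarithm.** Put $\lambda_0=1$, $\lambda_{j+1}=e^{\lambda_j}$, and $\ln^*x=\min\{j:\lambda_j\ge x\}$. All constants implied by $O(\cdot)$ and $\asymp$ in Sections 3–6 are absolute.

## 3 Worst-Case Error of PHI

We judge the identified hypothesis by its distance from the truth.

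**Definition 1 (Total error).** Let $\ell_n=h^2(\nu_n,\mu)$ and $\mathrm{Err}_N=\sum_{0\le n<N}\mathbf E\,\ell_n$. Let $F(m,W)$ be the supremum of $\mathrm{Err}_\infty$ for constant horizon $m$, over all finite i.i.d. models with $p(\mu)=1/W$ and all ways of breaking ties.

**Theorem 2 (Price of the horizon).** *For all integers $m\ge1$ and real $W\ge3$,*
$$F(m,W)\asymp\begin{cases}\dfrac{m\ln W}{\ln(m+1)}&\text{if }m\le W,\\[2ex] W\,(1+\ln^*m-\ln^*W)&\text{if }m\ge W.\end{cases}$$
*If $m\to\infty$ and $\ln W/\ln m\to\infty$, then $F(m,W)=(2+o(1))\,m\ln W/\ln m$.*

The same effect separates PHI from MDL when the horizon grows with the sample.

**Theorem 3 (PHI versus MDL).** *Let $m_n=\max\{1,4n\}$.*

*(i) For $W\ge3$ and $N\ge N_0(W)$, the supremum of $\mathrm{Err}_N$ over finite i.i.d. models with $p(\mu)=1/W$ is $\asymp W\ln^*N$.*

*(ii) There is a countable i.i.d. model on an uncountable alphabet, with uniformly bounded densities and $p(\mu)=\frac12$, in which the PHI minimum is always attained and $\mathrm{Err}_\infty=\infty$.*

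For comparison, MAP has total error at most $21W$ in every countable model with uniformly bounded densities [PH05, Corollary 4 and the remarks after Example 1]. In (ii) this bound is $42$.

All our lower bounds hold however ties are broken. The upper bounds hold for countable models too, and for any $\nu_n$ whose loss is at most that of $\mu$.

## 4 Upper Bounds

We charge some errors to the information that Bayes gains, and the others to the prior weight. Put
$$\kappa_n=\mathrm{KL}(\mu^{m_n}\,\|\,\xi_n^{m_n}),\qquad k_n=m_n\ell_n.$$
The number $k_n$ measures how well $\nu_n$ can be told from $\mu$ within the horizon.

**Lemma 4 (Information budget).** *We have*
$$\kappa_n\le\ln R_n,\qquad \rho(\nu_n^{m_n},\xi_n^{m_n})\ge e^{-\kappa_n/2},\qquad \ell_n\le(4+2k_n)\frac{\kappa_n}{m_n},\tag{2}$$
*and for every $L\ge1$,*
$$\mathbf E\sum_n\frac{\kappa_n}{m_n}\le\ln W,\qquad \mathbf E\sum_n\frac{\kappa_n}{m_n}\mathbf 1\{L\le R_n<2L\}\le\frac WL\ln(2L).\tag{3}$$

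**Proof.** The first claim follows from $\kappa_n=\ln R_n-\mathbf E[\ln R_{n+m_n}|D_n]$. Jensen's inequality gives $\rho(\mu^{m_n},\xi_n^{m_n})\ge e^{-\kappa_n/2}$, and $\nu_n$ does at least as well as $\mu$. So both $\mu^{m_n}$ and $\nu_n^{m_n}$ are within distance $\sqrt{\kappa_n}$ of $\xi_n^{m_n}$. Therefore
$$4\kappa_n\ge h^2(\nu_n^{m_n},\mu^{m_n})\ge2(1-e^{-k_n/2})\ge\frac{k_n}{1+k_n/2},$$
which completes (2).

Let $d_r=\mathrm{KL}(\mu\|\xi_r^1)=\mathbf E[\ln R_r-\ln R_{r+1}|D_r]$. Then $\kappa_n=\mathbf E[d_n+\dots+d_{n+m_n-1}|D_n]$. For fixed $r$, let $n_0$ be the least $n$ with $n\le r<n+m_n$. There are at most $m_{n_0}$ such $n$, and each has $m_n\ge m_{n_0}$, so their weights $1/m_n$ sum to at most one. Hence
$$\mathbf E\Big[\sum_{n\ge s}\frac{\kappa_n}{m_n}\Big|D_s\Big]\le\mathbf E\Big[\sum_{r\ge s}d_r\Big|D_s\Big]\le\ln R_s.$$
Taking $s=0$ gives the first part of (3). For the second, apply this at the first time when $L\le R_s<2L$. By the maximal inequality for supermartingales, such a time exists with probability at most $W/L$. ∎

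The next lemma limits the reuse of prior weight. With $U=L$ it says that, while the total odds are at most $L$, all errors with $k_n\ge6+2\ln L$ together cost only $O(W)$.

**Lemma 5 (Almost orthogonality).** *For $L,U\ge1$, let $I_n$ be the indicator of the event*
$$R_n\le L,\qquad R_ne^{-\kappa_n}\ge L/U,\qquad k_n\ge6+2\ln U.$$
*Then $\mathbf E\sum_n\ell_nI_n\le24\,U\min\{1,W/L\}$.*

**Proof.** It suffices to bound the sum over $n<N$. Put $g_n=\ell_nI_n$ and $T=N+m_N$. Let $y$ be a history of length $r\le T$ with $\mu(y)>0$. For $r\le n<N$, let $P_n^y$ be the following law of $x_{r+1:T}$:

- sample from $\mu$ up to time $n$;
- then sample $m_n$ times from $\nu_n$;
- then continue with the conditional probabilities of $\xi$, defined arbitrarily after $\xi$-null histories.

In the Hilbert space of square-summable functions on $\mathcal X^{T-r}$, define
$$u_n^y=g_n\sqrt{P_n^y},\qquad V(y)=\Big\|\sum_{r\le n<N}u_n^y\Big\|,\qquad G(y)=\mathbf E\Big[\sum_{r\le n<N}g_n\Big|y\Big].$$
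Let $V^*=\sup_yV(y)$, which is at most $2N$.

*Every vector correlates with Bayes.* Summing over the three blocks of coordinates from last to first, and using (2), we get
$$\big\langle u_n^y,\sqrt{\xi(\cdot|y)}\big\rangle=\mathbf E\Big[g_n\sqrt{R_n/R_r}\;\rho(\nu_n^{m_n},\xi_n^{m_n})\Big|y\Big]\ge\sqrt{\frac L{UR_r}}\;\mathbf E[g_n|y].$$
Since $\sqrt{\xi(\cdot|y)}$ is a unit vector,
$$G(y)\le\sqrt{UR_r/L}\;V(y).\tag{4}$$

*Nearby times.* Fix $s$ and put $s'=s+\lceil m_s/2\rceil$. The likelihood ratio $Z_{s,t}=\nu_s(x_{s+1:t})/\mu(x_{s+1:t})$ satisfies
$$\mathbf E\big[\sqrt{Z_{s,t}}\,\big|D_s\big]=(1-\ell_s/2)^{t-s}.\tag{5}$$
Let $s\le t<s'$. On the coordinates $t+1,\dots,s+m_s$, of which there are at least $m_s/2$, the law $P_s^y$ uses $\nu_s$ and $P_t^y$ uses $\nu_t$. Later coordinates contribute a factor of at most one. Thus
$$\langle u_s^y,u_t^y\rangle\le\mathbf E\big[g_s\sqrt{Z_{s,t}}\;\ell_t\,\rho(\nu_s,\nu_t)^{m_s/2}\big|y\big].$$
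Write $\eta=h^2(\nu_s,\nu_t)$. If $I_s=1$, the triangle inequality and $k_s\ge6$ give
$$\ell_t\,\rho(\nu_s,\nu_t)^{m_s/2}\le(2\ell_s+2\eta)e^{-m_s\eta/4}\le2\ell_s+3/m_s\le3\ell_s.$$
Summing the geometric series (5), we obtain $\sum_{s\le t<s'}\langle u_s^y,u_t^y\rangle\le6\,\mathbf E[g_s|y]$.

*Distant times.* Apply Cauchy–Schwarz in the coordinates after $s'$, and then (5):
$$\Big\langle u_s^y,\sum_{t\ge s'}u_t^y\Big\rangle\le\mathbf E\big[g_s\sqrt{Z_{s,s'}}\,V(D_{s'})\big|y\big]\le V^*\,\mathbf E[g_se^{-k_s/4}|y]\le\frac{V^*}{4\sqrt U}\,\mathbf E[g_s|y].$$
The two estimates together yield
$$V(y)^2\le\Big(12+\frac{V^*}{2\sqrt U}\Big)G(y).\tag{6}$$

*Combining the bounds.* If $r\ge N$, then $V(y)=G(y)=0$. If $r<N$ and $g_r(y)=0$, then $V(y)^2$ and $G(y)$ are the $\mu$-averages of their values at the one-letter extensions of $y$. By backward induction, a constant upper bound on $V$ or $G$ holds everywhere once it holds at all histories with $g_r(y)>0$.

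At those histories $R_r\le L$, so (4) and (6) give $V(y)\le12\sqrt U+V^*/2$. Hence $V^*\le24\sqrt U$, and (6) becomes $V^2\le24G$. Now (4) gives $G(y)\le24UR_r/L$ for every $y$. At the empty history this is $24UW/L$. The backward induction also gives $G\le24U$ everywhere. ∎

**Proposition 6 (Upper bounds).** *Let $W\ge3$ and $m_n\le m$ for all $n$. For every $U>1$,*
$$\mathrm{Err}_\infty\le\Big(\frac{2m}{\ln U}+O(U)\Big)\ln W.\tag{7}$$
*If $m\ge W$, then also*
$$\mathrm{Err}_\infty=O\big(W(1+\ln^*m-\ln^*W)\big).\tag{8}$$

**Proof.** For (7), distinguish three kinds of times.

- If $\kappa_n\ge\ln U$, then $\ell_n\le2\le(2m/\ln U)\,\kappa_n/m_n$. By (3), these times contribute at most $2m\ln W/\ln U$.
- Times with $k_n<6+2\ln(2U)$ contribute at most $(16+4\ln(2U))\ln W$, by (2) and (3).
- Group the remaining times by $2^{j-1}\le R_n<2^j$, $j\ge1$. Lemma 5 with parameters $2^j$ and $2U$ applies to group $j$. The total is at most $48U\sum_j\min\{1,W2^{-j}\}\le48U(2+\log_2W)$.

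For (8), first consider times with $k_n<6+4\sqrt{R_n}$. There $\ell_n\le24\sqrt{R_n}\,\kappa_n/m_n$. By (3) they contribute at most
$$24\sum_{j\ge0}2^{(j+1)/2}\,W2^{-j}\ln2^{j+1}=O(W).$$

Group the other times by $\lambda_{j-1}^2\le R_n<\lambda_j^2$, $j\ge1$. In group $j$ we have $k_n\ge6+4\lambda_{j-1}=6+2\ln\lambda_j^2$, and $R_ne^{-\kappa_n}\ge1$ by (2). Lemma 5 with $L=U=\lambda_j^2$ bounds the contribution of the group by $24\min\{\lambda_j^2,W\}$.

Since $k_n\le2m$, only groups with $j\le\ln^*m$ occur. For $j\le\ln^*W-2$ we have $\lambda_j<\ln W$, so these groups contribute $O(\ln^2W)$ in total. At most $\ln^*m-\ln^*W+2$ groups remain, each contributing at most $24W$. ∎

## 5 Lower Bound for Short Horizons

In the first construction a new false hypothesis emerges at every step. Hypotheses that will emerge within the horizon lend no support to the truth. Each new one therefore only has to outweigh the truth and those scheduled at least $m$ steps later.

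**Proposition 7 (Interpolating hypotheses).** *For $m\ge1$ and $W\ge3$,*
$$F(m,W)\ge2\min\{m,W/3\}\qquad\text{and}\qquad F(m,W)\ge2m\Big(\frac{\ln W}{\ln(m+1)}-1\Big).$$

**Proof.** Given $T\ge1$, put $r_t=1$ for $t\ge T$ and $r_t=r_{t+1}+r_{t+m}$ for $t<T$. We show that $r_0<W$ implies $F(m,W)\ge2T$.

Choose $\eta>0$ with $1+(1+\eta)(r_0-1)=W$, and put $c_d=(1+\eta)r_{d+m}$ for $0\le d<T$. Then $1+\sum_dc_d=W$, and for $t<T$,
$$1+\sum_{d\ge t+m}c_d=1+(1+\eta)(r_{t+m}-1)<c_t.\tag{9}$$

For a large prime $q$, let $\mu$ be uniform on $\mathbb F_q^2$. For a polynomial $f$, let $\theta_f$ be uniform on its graph, so that $h^2(\theta_f,\mu)=2-2/\sqrt q$. *Family $d$* spreads prior weight $wc_d$ uniformly over the $q^d$ polynomials of degree less than $d$. Family $0$ consists of the zero polynomial, and weights from different families are added.

With probability tending to one as $q\to\infty$, the first $T$ observations have distinct abscissae, and for each $d<T$ no member of family $d$ fits the first $d+1$ observations. Assume this, and fix $t<T$.

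Families $d<t$ have odds zero. Each family $d\ge t$ has $q^{d-t}$ survivors, each with likelihood ratio $q^t$, and so has total odds $c_d$. In particular, the single survivor of family $t$ has score at least $\sqrt{c_t}$.

For $t\le d<t+m$, the probability that the next $m$ observations all lie on one survivor of family $d$ is at most $q^{d-t-m}\le1/q$. By (1),
$$A_t(\mu)\le\Big(1+\sum_{d\ge t+m}c_d\Big)^{1/2}+\sum_{d}\sqrt{c_d/q}.$$
By (9), this is less than $\sqrt{c_t}$ for large $q$. So PHI selects some $\theta_f$ at every time $t<T$. Letting $q\to\infty$ gives $F(m,W)\ge2T$.

If $T\le m$, then $r_0=T+1$. Taking $T=\min\{m,\lceil W\rceil-2\}$ gives the first bound. Since $r_t$ is nonincreasing, the recursion gives $r_t\le(m+1)r_{t+m}$. Hence $r_0\le(m+1)^k$ for $T=km$. The largest $k$ with $(m+1)^k<W$ gives the second bound. ∎

## 6 Lower Bound for Long Horizons

We now build a tree of nested clusters in which the same prior weight misleads PHI once per level.

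**Parameters.** Let $a>0$ be the prior odds to be spent. Choose $K_0\ge\max\{100,a,1/a\}$ and put $K_i=\exp(\exp K_{i-1})$. Fix a depth $J\ge2$ and an integer time scale $b\ge K_J$. For $1\le i\le J$ put
$$\varepsilon_i=K_i/b\le1,\qquad \sigma_i=\varepsilon_1+\dots+\varepsilon_i,\qquad s_i=12^ib.$$
Let $\sigma_0=0$ and $S=2500$.

**The tree.** The root has level $0$ and weight $a$. A node $v$ of level $l$ and weight $a_v$ has *nominal odds* $M_v(t)=a_ve^{\sigma_lt}$ at time $t$. A node $v$ of level $i-1<J$ has
$$G_v=\lceil M_v(s_i)/S\rceil$$
groups of children. Group $j\in\{0,\dots,G_v-1\}$ has $\lceil e^{\varepsilon_is_i+j+2}\rceil$ members, which share the weight $a_v/G_v$ equally. The weights on each level sum to $a$.

**The model.** An observation contains one bit for each non-root node. Under $\mu$ the bits are independent, and a bit of level $i$ is zero with probability $e^{-\varepsilon_i}$. Let $\theta_v$ be $\mu$ conditioned on all bits along the path to $v$, including that of $v$, being zero.

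Call $v$ *alive* at time $t$ if these bits vanish in all of $x_1,\dots,x_t$. For $v$ of level $l$,
$$\frac{\theta_v(D_t)}{\mu(D_t)}=e^{\sigma_lt}\,\mathbf 1\{v\text{ alive}\},\qquad h^2(\theta_v,\mu)=2-2e^{-\sigma_l/2}\ge\frac{\varepsilon_i}2\quad(1\le i\le l).\tag{10}$$

A leaf $v$ gets prior weight $wa_v$. The non-root inner nodes get positive prior weights of total at most $we^{-2\sigma_Js_J}$, so their total odds are at most one up to time $2s_J$.

For Theorem 3(ii) we allow further coordinates, independent of the tree's bits under $\mu$, and further hypotheses whose densities with respect to $\mu$ depend only on those coordinates. We call these and $\mu$ the *outside* hypotheses, and require their total prior weight to be at most $2w$.

Any unused prior weight goes to a point mass on a new symbol. This padding has odds and score zero from time $1$ on, and can be ignored.

**Lemma 8 (Reuse of prior weight).** *Suppose that $b\le m_t\le4t$ for all $t\ge12b$. Then for every $i\in\{2,\dots,J\}$,*
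$$\sum_{s_i\le t<s_i+b}\mathbf E\,\ell_t\ge\frac a{24S}.$$

**Proof.** *Size estimates.* Let $1\le i\le J$ and let $v$ have level $i-1$. We have $12^i\le K_{i-1}$ and $b\sigma_{i-1}\le2K_{i-1}$. Hence, for $t\le2s_i$,
$$M_v(t)\le K_0e^{4K_{i-1}^2}\le K_i^{1/4},\qquad G_v\le K_i^{1/4},\qquad b\sigma_{i-1}\le K_i^{1/4}.\tag{11}$$
Group $j$ has at most $8e^{\varepsilon_is_i+j}$ members. Therefore
$$\#\{\text{children of }v\}\le e^{\varepsilon_is_i+K_i/4},\tag{12}$$
and a child $u$ in group $j$ satisfies, for $t\ge s_i$,
$$M_u(t)\ge\tfrac18\min\{M_v(s_i),S/2\}\;e^{\varepsilon_i(t-s_i)-j}.\tag{13}$$
At $t=s_{i+1}$ the exponent in (13) is at least $K_i/2$. Starting from $a\ge1/K_0$, induction gives $M_u(s_{i+1})\ge S$ for every node $u$ of level $i$ with $1\le i<J$.

Now fix $i\ge2$, a node $v$ of level $i-1$, and a time $t$ in the window
$$T_v=\{t\in\mathbb N:\ 0\le\varepsilon_i(t-s_i)<G_v\}.$$
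This window has at least $G_v/\varepsilon_i$ elements. By (11), $t<s_i+b\le2s_i$ and $\sigma_{i-1}(t-s_i)\le1$.

*Isolating $v$.* Let $E_{v,t}$ be the event that $v$ is the only node of its level alive at time $t$. If $v$ is alive but not alone, then some sibling of a node on the path to $v$ has had its own bit zero throughout. By (12), and since $t\ge s_l+b$ for $l<i$,
$$\mathrm P(E_{v,t})\ge e^{-\sigma_{i-1}t}\Big(1-\sum_{1\le l<i}e^{-3K_l/4}\Big)\ge\tfrac16e^{-\sigma_{i-1}s_i}.\tag{14}$$
This event depends only on bits of level less than $i$. We condition on it and show that, with probability at least $\frac12$, PHI selects a node of level at least $i$.

*A child with a high score.* Let $j=\lfloor\varepsilon_i(t-s_i)\rfloor$. The members of group $j$ are alive independently, and the expected number alive is at least $e$. So one of them is alive, except with probability at most $e^{-e}<0.07$. Let $u$ be the first such member. By (13), $M_u(t)\ge S/16$.

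Put $r=t+m_t\le10s_i$. For a leaf $z$ below $u$, let $X_z=e^{(\sigma_J-\sigma_i)r}$ if all bits strictly below $u$ on the path to $z$ vanish in $x_{1:r}$, and $X_z=0$ otherwise. Put $Z=\sum_z(a_z/a_u)X_z$, with $Z=1$ if $u$ is itself a leaf.

The part of $Q_t$ coming from these leaves has density $M_u(t)Z$ with respect to $\theta_u^{m_t}$. The variable $Z$ involves only bits of level greater than $i$. These are unaffected by our conditioning and by the choice of $u$, and have the same law under $\theta_u$ and $\mu$. So $Z$ has mean one, and
$$A_t(\theta_u)\ge\sqrt{M_u(t)}\;\mathbf E[\sqrt Z\,|D_t].$$

Leaves below different children of $u$ have independent $X_z$. If the last common ancestor of $z$ and $z'$ has level $l>i$, then $\mathbf EX_zX_{z'}=e^{(\sigma_l-\sigma_i)r}$. The total weight $\sum a_za_{z'}/a_u^2$ of such pairs is at most the largest ratio $a_y/a_u$ over level-$l$ descendants $y$ of $u$. This ratio is at most $\prod_{k=i+1}^le^{-\varepsilon_ks_k}$. Since $s_k-r\ge b$ for $k>i$,
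$$\operatorname{Var}Z\le\sum_{l>i}\ \prod_{k=i+1}^le^{-\varepsilon_k(s_k-r)}\le\sum_{l>i}e^{-K_l}\le10^{-4}.$$
Now use $\sqrt Z\ge1-|Z-1|$ and Markov's inequality. Except with probability $0.02$, we have $\mathbf E[\sqrt Z|D_t]\ge\frac12$, and hence
$$A_t(\theta_u)\ge\sqrt S/8>6.$$

*Shallow hypotheses have low scores.* Let $\nu$ be an outside hypothesis or a node of level less than $i$. Under $\nu$, the bits of level $i$ have the same law as under $\mu$.

Let $Y$ be the total odds of the leaves at time $t$, and let $C$ be the number of living children of $v$. All living leaves lie below $v$. So $Y$ has conditional mean $M_v(t)\le K_i^{1/4}$, and by (12), $C$ has conditional mean at most $e^{K_i/4}$.

The leaves' part of $Q_t$ is concentrated on futures in which one of these $C$ children survives $m_t\ge b$ more steps. Such futures have $\nu^{m_t}$-probability at most $Ce^{-K_i}$. By (1), the leaves add at most $\sqrt{YCe^{-K_i}}$ to $A_t(\nu)$. By Cauchy–Schwarz this quantity has conditional mean below $0.01$, so it is at most $1$ except with probability $0.01$.

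The inner nodes and the outside hypotheses have total odds of conditional mean at most $3$. Except with probability $0.12$, these odds are at most $25$ and add at most $5$ to the score. Neither exceptional event depends on $\nu$. Outside them, $A_t(\nu)\le6$ for all such $\nu$ simultaneously.

*Summation.* The four exceptional probabilities sum to less than $\frac12$. By (10), $\mathbf E[\ell_t|E_{v,t}]\ge\varepsilon_i/4$. For fixed $t$ the events $E_{v,t}$ are disjoint. Summing over the nodes $v$ of level $i-1$ and using (14),
$$\sum_{s_i\le t<s_i+b}\mathbf E\,\ell_t\ \ge\ \sum_v\frac{G_v}{\varepsilon_i}\cdot\frac{e^{-\sigma_{i-1}s_i}}6\cdot\frac{\varepsilon_i}4\ \ge\ \sum_v\frac{a_v}{24S}=\frac a{24S}.\qquad∎$$

**Proof of Theorem 2.** The upper bounds are (7) with $U=\sqrt{m+1}$, and (8).

For $m\le W$, average the two bounds of Proposition 7 with weights $\frac34$ and $\frac14$. This gives $F(m,W)\ge m\ln W/(2\ln(m+1))$. The asymptotic constant $2$ follows from the second of those bounds and from (7) with $U=m/\ln^2m$.

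For $m\ge W$, put $\Delta=\ln^*m-\ln^*W$. If $\Delta<7$, the bound $F(m,W)\ge2W/3$ of Proposition 7 suffices. Otherwise use one tree with $a=W/4$, $K_0=\max\{100,W\}$, $b=m$ and $J=\lfloor(\Delta-3)/2\rfloor$. This is admissible because
$$K_J\le\lambda_{\ln^*W+2+2J}\le\lambda_{\ln^*m-1}<m.$$
Lemma 8 gives $F(m,W)\ge(J-1)W/(96S)$, and $J-1\ge(1+\Delta)/16$. ∎

**Proof of Theorem 3.** (i) Capping the horizons at $4N$ does not change $\mathrm{Err}_N$, so (8) gives the upper bound. For the lower bound take $a$ and $K_0$ as above, $J=\lfloor(\ln^*N-\ln^*W-5)/2\rfloor$ and $b=\lceil K_J\rceil$. Then $2s_J\le K_{J+1}<N$, so Lemma 8 gives $\mathrm{Err}_N\ge(J-1)W/(96S)$.

(ii) Let $w=\frac12$. For each $j\ge1$ take a tree with $a=2^{-j-1}$ and $J=2^j+1$ on its own independent coordinates. Give its inner nodes total prior weight at most $w2^{-j-1}$, in addition to the earlier restriction. Choose the time scales successively, with $b\ge jK_J$ for tree $j$, and so large that the time ranges $[s_1,2s_J]$ of different trees are disjoint.

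For each tree, $\mu$ and the nodes of the other trees are outside hypotheses, of total prior weight at most $1=2w$. By Lemma 8 each tree contributes at least $1/(48S)$, so $\mathrm{Err}_\infty=\infty$.

Tree $j$ has $\sigma_J\le2/j$. Hence all densities with respect to $\mu$ plus the padding point mass are at most $e^2$. Also, the finitely many nodes of tree $j$ tend to $\mu$ uniformly in Hellinger distance as $j\to\infty$. So $\Omega$ is compact, and the continuous PHI loss attains its minimum. ∎

## 7 Variations of PHI

Theorem 2 concerns i.i.d. data, point hypotheses, and the distance to the predictive distribution. Its upper bounds fail if any one of these is changed. In this section the horizon $m$ is constant.

**General hypotheses.** Let the observations be independent under each $\theta$, but not necessarily identically distributed. As in [Hut08], a hypothesis $\Theta\subseteq\Omega$ predicts $x_{n+1:n+m}$ by averaging over the prior conditioned on $\Theta$. PHI minimizes the Hellinger distance to $\xi_n^m$ over a class $\mathcal H$ containing $\{\mu\}$. We now let $\ell_n$ be the squared Hellinger error of the selected prediction for $x_{n+1}$.

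**Theorem 9 (Exact price for independent data).** *For all $m\ge1$ and $W>1$,*
$$\mathrm{Err}_\infty\le(1+\sqrt m)^2\ln W.$$
*The right-hand side is the supremum of $\mathrm{Err}_\infty$ already over finite binary models with point hypotheses.*

**Proof.** The selected prediction is within distance $\sqrt{\kappa_n}$ of $\xi_n^m$, and taking marginals does not increase $h$. Hence $\sqrt{\ell_n}\le\sqrt{\kappa_n}+\sqrt{d_n}$. The telescoping argument of Lemma 4 still gives $\mathbf E\sum d_n\le\ln W$ and $\mathbf E\sum\kappa_n\le m\ln W$. Minkowski's inequality proves the upper bound.

For the converse, fix $1<\gamma<(1+\sqrt m)^2$, take $T$ large, and put $\delta=1-w^{1/T}$. Include all deterministic binary sequences that vanish after time $T$, with the Bernoulli$(\delta)^T$ prior. The truth is the zero sequence, which has weight $w$. For $n\le T-m$ we have $\xi_n^m=\text{Bernoulli}(\delta)^m$.

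For each such $n$ add a candidate $\theta_n$. Its probability of a one is $\gamma\delta$ at time $n+1$, is $\delta$ at times $n+2,\dots,n+m$, and is $1$ at all other times.

Consider time $n$ as $\delta\to0$. The loss of $\theta_n$ is $((\sqrt\gamma-1)^2+o(1))\delta$. Every other candidate has loss $(m+o(1))\delta$ or $2-o(1)$. So $\theta_n$ is the unique minimizer, and $\ell_n\ge\gamma\delta$. By continuity this persists when the $\theta_n$ receive small positive prior weights, taken from the false sequences. Finally, $(T-m+1)\gamma\delta\to\gamma\ln W$. ∎

**Bernoulli Example.** One composite alternative already costs order $m\ln W$ on i.i.d. data. Let $m\ge2$ and $W\ge4$. Take biases $\Omega=\{0,\delta,1\}$ with prior weights $w$, $(1-w)(1-m\delta/2)$ and $(1-w)m\delta/2$. The true bias is $0$, and $\mathcal H=\{\{0\},\{\delta,1\}\}$.

After $n\ge1$ zeros, let $q$ be the posterior probability of bias $\delta$. As $\delta\to0$, uniformly in $q$, the losses of $\{0\}$ and $\{\delta,1\}$ are
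$$m\delta q+o(\delta)\qquad\text{and}\qquad m\delta(1-\sqrt q)^2+m\delta/2+o(\delta).$$
The two terms on the right come from the strings with a single one and from the all-ones string. So PHI selects the false alternative while $q\ge\frac23$. This lasts $(1+o(1))\,\delta^{-1}\ln\frac{W-1}2$ steps, each with $\ell_n\ge m\delta/2$. The total error is therefore at least $\frac m2\ln\frac{W-1}2-o(1)$. ♦

**Posterior expected loss.** The second principle of [Hut08], $\widetilde{\mathrm{PHI}}$, minimizes $\sum_\theta p(\theta|D_n)\,h^2(\nu^m,\theta^m)$. It is shown there that the two principles agree for the square and reverse KL distances. For the Hellinger distance their worst cases are infinitely far apart. The example uses the mechanism of [BSW99].

**Proposition 10 (No bound for $\widetilde{\mathrm{PHI}}$).** *For every $m\ge1$ and $W>1$, the total error of $\widetilde{\mathrm{PHI}}$ with point hypotheses is unbounded over finite i.i.d. models with $p(\mu)=1/W$.*

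**Proof.** Let $\mathcal X=\{*\}\cup(\{1,\dots,K\}\times\{0,1\})$. Let $\mu_\beta$ give mass $\beta$ to $*$ and spread the rest uniformly, and let $\mu=\mu_{1/2}$. For $f:\{1,\dots,K\}\to\{0,1\}$, let $\theta_f$ give mass $\frac12$ to $*$ and spread the rest uniformly over the graph of $f$. The $\theta_f$ share prior weight $aw$ equally, where $a=(W-1)/2$.

The affinity $\rho(\mu_\beta,\theta_f)=\sqrt{\beta/2}+\frac12\sqrt{1-\beta}$ does not depend on $f$ or $K$. At $\beta=\frac12$ its derivative is positive, while that of $\rho(\mu_\beta,\mu)$ is zero. So there is a $\beta>\frac12$, independent of $K$, with
$$\rho(\mu_\beta,\mu)^m+a\,\rho(\mu_\beta,\theta_f)^m>1+a\,\rho(\mu,\theta_f)^m.\tag{15}$$
Include this $\mu_\beta$ in the model with the remaining prior weight.

The rule maximizes $\sum_\theta O_n(\theta)\rho(\nu,\theta)^m$. Until an abscissa repeats, the total odds of the $\theta_f$ equal $a$. During this time $\mu_\beta$ beats $\mu$ by (15), since the term $\theta=\mu_\beta$ also favors it. With probability at least $\frac12$ there is no repetition in the first $\lfloor\sqrt K\rfloor$ observations. All false hypotheses are bounded away from $\mu$, uniformly in $K$. Now let $K\to\infty$. ∎

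## 8 Discussion

**Summary.** For Hellinger PHI with point hypotheses in finite i.i.d. models, we determined the worst-case total error up to absolute constants, for every horizon and every $W\ge3$. It has the Bayesian order $\ln W$ for bounded horizons and the MDL order $W$ at $m\approx W$. Beyond that it grows like the iterated logarithm of $m$.

**Outlook.** The i.i.d. lower bounds in Sections 5 and 6 use very large alphabets. The worst case for point hypotheses on a fixed alphabet remains open, as does the worst case for other distances. Our models are discrete, so they do not conflict with the smooth parametric limits in [Hut08].

**Conclusion.** The factor $\ln^*m$ is numerically harmless, but it shows that the finite-error guarantee of MDL cannot be transferred to PHI, either uniformly in $m$ or at $m=4n$. The large cost arises earlier, where the error grows almost linearly in the horizon. For i.i.d. data this cost can be avoided. Since $h^2(\nu^m,\mu^m)\le m\,h^2(\nu,\mu)$, Theorem 9 shows that the point hypothesis identified with horizon one has total $m$-step error at most $4m\ln W$, for all $m$ at once.
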